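\documentclass[aip,jmp,preprint]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\begin{document}

\title{\textbf{R\'enyi relative entropies of order above one for quantum
Gaussian states of any number of modes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
R\'enyi relative entropies of order larger than one govern strong converse
exponents in quantum hypothesis testing. For bosonic Gaussian states they can
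be infinite, and the formulas of Seshadreesan, Lami, and Wilde apply to
faithful states of finitely many modes whose covariance matrices obey a strict
inequality. In this paper, we remove these three assumptions. For every
$\alpha>1$ and $z>0$, we give a necessary and sufficient condition for the
$\alpha$-$z$ R\'enyi relative entropy of two Gaussian states to be finite,
together with a formula for its value when it is. Both involve only means and
covariances. The Petz and sandwiched entropies are special cases, and free
fields with type~III algebras are covered. The formula is a double integral in
general and a closed expression for finitely many modes. For faithful states of
finitely many modes, we find that the sufficient conditions known for the Petz
and sandwiched entropies are also necessary, which answers a question of those
authors. Finally, we determine the max-relative entropy of every pair of
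Gaussian states of finitely many modes.
\end{abstract}

\maketitle

\section{Introduction}

The relative entropies introduced by R\'enyi \cite{R61} have several quantum
counterparts. Two of the most useful belong to the $\alpha$-$z$ family
\cite{AD15}
\begin{equation}
D_{\alpha,z}(\rho\Vert\sigma)\equiv\frac{1}{\alpha-1}\ln Q_{\alpha,z}(\rho\Vert\sigma),
\qquad
Q_{\alpha,z}(\rho\Vert\sigma)\equiv
\Tr\Big\{\big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac{\alpha}{z}}
\sigma^{\frac{1-\alpha}{2z}}\big)^{z}\Big\}.
\label{eq:az}
\end{equation}
The choice $z=1$ gives the Petz--R\'enyi relative entropy \cite{P86}. The choice
$z=\alpha$ gives the sandwiched one \cite{MDSFT13,WWY14}, which tends to the
max-relative entropy \cite{D09} as $\alpha\to\infty$. When $\alpha>1$, the power
of $\sigma$ in \eqref{eq:az} is negative. In infinite dimensions the entropy can
then be infinite even for faithful states, so computing it includes deciding
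whether it is finite.

A bosonic Gaussian state $\rho$ is specified by a mean $s_\rho$ and a covariance
$V_\rho$. With finitely many modes, such states are the basic states of quantum
optics. With infinitely many, they are called quasi-free, and they include the
vacuum and thermal states of free fields. One would like to read off both the
finiteness and the value of \eqref{eq:az} from the means and covariances.

We first recall what is known for finitely many modes. The Petz--R\'enyi
relative entropy of order $\alpha<1$ was computed in Ref.~\onlinecite{PL08}.
Seshadreesan, Lami, and Wilde \cite{SLW18} obtained formulas for the Petz,
sandwiched, and max-relative entropies of faithful states (see also
Ref.~\onlinecite{Par21} for the sandwiched case with $\alpha<1$). Write
$V_\rho^{(a)}$ for the covariance matrix of $\rho^a/\Tr\{\rho^a\}$. Above order
one, Theorems~19, 22, and~24 of Ref.~\onlinecite{SLW18} assume, respectively,
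\begin{equation}
V_\sigma^{(\alpha-1)}>V_\rho^{(\alpha)},\qquad
V_\sigma^{((\alpha-1)/\alpha)}>V_\rho,\qquad
V_\sigma>V_\rho .
\label{eq:SLW}
\end{equation}
That paper asks whether these conditions are necessary for finiteness, and it
points out that its method also applies to the $\alpha$-$z$ family. Androulakis
and John \cite{AJ24} proved that the first condition is necessary for displaced
faithful thermal states. Recent work on the max-relative entropy \cite{TLGA26}
assumes the third.

For infinitely many modes, Araki and Yamagami \cite{AY82} characterized
quasi-equivalence. Yamagami \cite{Y10} computed $Q_{1/2,1}$, and Matsui and
Yamagami \cite{MY12} proved that two centered Gaussian states are either
quasi-equivalent or disjoint. The relative entropy of quasi-free states is
studied in Ref.~\onlinecite{QF26}, and R\'enyi relative entropies of coherent
excitations in Refs.~\onlinecite{FS25,KR26}. Classical Gaussian measures are
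treated in Ref.~\onlinecite{Minh19}. On arbitrary von Neumann algebras, Kibe and
Roy \cite{KR26} expressed $D_{\alpha,z}$ as an average of ordinary relative
entropies of escort states, in the spirit of the refined R\'enyi relative
entropy \cite{BMS19}. For $\alpha>1$, their representation takes finiteness as a
hypothesis.

Our main results are the following. None of them assumes that the states are
faithful.
\begin{enumerate}
\item Theorem~\ref{thm:main} characterizes when $D_{\alpha,z}(\rho\Vert\sigma)$
is finite and gives its value, for all $\alpha>1$ and $z>0$ and all Gaussian
states of finitely or infinitely many modes.
\item Theorem~\ref{thm:finite} gives the criterion and a closed formula for
finitely many modes. It shows that the first two conditions in \eqref{eq:SLW}
are necessary whenever $\sigma$ is faithful.
\item Theorem~\ref{thm:max} gives the max-relative entropy of any two Gaussian
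states of finitely many modes. The third condition in \eqref{eq:SLW} is not
necessary, and its non-strict version is not sufficient, even for equal means.
\end{enumerate}

Our method avoids negative powers of $\sigma$. Finiteness of $D_{\alpha,z}$
means that a power of $\rho$ is obtained by sandwiching a power of an unknown
state $\omega$ between positive powers of $\sigma$. We prove that $\omega$ must
be Gaussian by rotating three copies of the system, a device familiar from
classical characterization theorems \cite{KLR73} and from work on Gaussian
optimizers \cite{L90}. We then compute the sandwich of two Gaussian states from
the known finite-mode rule \cite{SLW18,LDW18}. The passage to infinitely many
modes uses a convergence lemma that holds for all exponents, including those for
which data processing fails.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:comp} develops
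these tools. The three theorems are proved in Sections~\ref{sec:az},
\ref{sec:finite}, and~\ref{sec:max}. Section~\ref{sec:apps} contains two
applications, and Section~\ref{sec:concl} concludes.

\section{Preliminaries on quantum Gaussian states}
\label{sec:prelim}

Let $K$ be a real vector space, of any dimension, with a nondegenerate
symplectic form $\Omega$. The Weyl operators satisfy
$W(f)W(g)=e^{-i\Omega(f,g)/2}W(f+g)$. A state $\rho$ is Gaussian if
\begin{equation}
\rho(W(f))=\exp\big[is_\rho(f)-\tfrac14V_\rho(f,f)\big]
\end{equation}
for a real linear functional $s_\rho$ and a real symmetric form $V_\rho$ with
$V_\rho+i\Omega\geq0$. For $K=\mathbb{R}^{2n}$ and $W(f)=e^{if^T\hat x}$, these
are the conventions of Ref.~\onlinecite{SLW18}.

Let $\cM$ be the von Neumann algebra generated by the Weyl operators in the
direct sum of the GNS representations of all Gaussian states. Let $\cM_\sigma$
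be its central summand generated in the GNS representation of $\sigma$. The
letter $E$ always denotes a nonzero finite-dimensional symplectic subspace of
$K$. These subspaces are directed by inclusion and exhaust $K$. Each generates a
subalgebra $\cM_E\cong B(\ell^2)$, and $\varphi_E$ denotes the restriction of a
normal functional $\varphi$ to $\cM_E$.

We identify a normal state $\omega$ with its density in Haagerup's space
$L^1(\cM)$, so that $\omega^a\in L^{1/a}(\cM)$ for $a>0$; see
Ref.~\onlinecite{H21}. For finitely many modes these spaces are the Schatten
classes. H\"older's inequality holds for all positive exponents, and
$\Vert\cdot\Vert_s^\kappa$ is subadditive when $0<\kappa\leq\min\{1,s\}$. We
write $\Pi_\omega$ for the support projection, and $\omega\ll\sigma$ for
$\Pi_\omega\leq\Pi_\sigma$.

For $\alpha>1$ and $z>0$, set
\begin{equation}
p=\alpha/z,\qquad q=(\alpha-1)/z .
\end{equation}
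The precise meaning of \eqref{eq:az} is as follows \cite{KU24,K24}. If
\begin{equation}
\rho^{p}=\sigma^{q/2}\,x\,\sigma^{q/2}
\quad\text{for some }x\in\Pi_\sigma L^z(\cM)\Pi_\sigma ,
\label{eq:def}
\end{equation}
then $x$ is unique and positive, and
$Q_{\alpha,z}(\rho\Vert\sigma)=\Vert x\Vert_z^z$. Otherwise
$Q_{\alpha,z}(\rho\Vert\sigma)=+\infty$. For $z=1$ and $z=\alpha$, this agrees
with the standard definitions of the Petz and sandwiched quantities
\cite{KU24,K24}.

From now on, $\sigma$ is a fixed Gaussian state. The automorphism
$W(f)\mapsto e^{-is_\sigma(f)}W(f)$ allows us to assume that $s_\sigma=0$, and
the mean of $\rho$ is then $\delta s\equiv s_\rho-s_\sigma$. Let $\cK$ be the
completion of $K$ in the inner product $V_\sigma$. We identify bounded
functionals with vectors of $\cK$, and bounded forms with operators on its
complexification. Thus $V_\sigma=I$, and $T\equiv i\Omega$ is a self-adjoint
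contraction. Let $P$ be the projection onto $\ker(I-T^2)$, which is the space of
pure modes of $\sigma$.

A \emph{covariance operator} is a real, bounded, boundedly invertible operator
$V$ with $V+i\Omega\geq0$, or equivalently $V-i\Omega\geq0$. With
$T_V=V^{-1/2}i\Omega V^{-1/2}$ and $a>0$, define
\begin{gather}
V^{(a)}=V^{1/2}\phi_a(T_V)V^{1/2},\qquad
R(V)=V^{1/2}\sqrt{I-T_V^2}\,V^{1/2},\label{eq:calculus}\\
\phi_a(t)=t\coth(a\operatorname{artanh}t).
\end{gather}
The function $\phi_a$ is even, continuous, and positive on $[-1,1]$, with
$\phi_a(0)=1/a$. It satisfies $\phi_a(t)\geq|t|$, with equality only at
$t=\pm1$. Hence $V^{(a)}$ is a covariance operator, and
$(V^{(a)})^{(b)}=V^{(ab)}$. As forms, $V^{(a)}$ and $R(V)$ do not depend on the
inner product used to compute them, so for finitely many modes we can use the
usual matrices. For $u>0$, we abbreviate
\begin{equation}
B_u=V_\sigma^{(u)}=\phi_u(T),\qquad R_u=R(B_u)=\sqrt{B_u^2-T^2}.
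\end{equation}
Observe that $B_uP=P$ and $\ker R_u=\ran P$.

We need the following theorem, which is Theorem~4.7 of Ref.~\onlinecite{MY12}
and builds on Ref.~\onlinecite{AY82}. Two centered Gaussian states are
quasi-equivalent if their forms $V+R(V)$ define equivalent norms and differ by a
Hilbert--Schmidt operator, and they are disjoint otherwise. It has this
consequence:

\begin{lemma}\label{lem:support}
A Gaussian state $\omega$ satisfies $\omega\ll\sigma$ if and only if
\begin{enumerate}
\item[(a)] $V_\omega$ is a covariance operator on $\cK$ and $s_\omega\in\cK$;
\item[(b)] $V_\omega+R(V_\omega)-V_\sigma-R(V_\sigma)$ is Hilbert--Schmidt;
\item[(c)] $V_\omega P=P$ and $Ps_\omega=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\omega\ll\sigma$, then $\Vert\omega-\sigma\Vert<2$. For a unit vector
$f\in K$, the generator of $t\mapsto W(tf)$ has a normal law in each state. The
means are $s_\omega(f)$ and $0$, and the variances are $V_\omega(f,f)/2$ and
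$1/2$. The $L^1$ distance between these laws is at most
$\Vert\omega-\sigma\Vert$. Therefore $V_\omega(f,f)$, its reciprocal, and
$|s_\omega(f)|$ are bounded uniformly in $f$, which is (a).

Now assume (a). The GNS representation of $\sigma$ acts on a Fock space whose
one-particle space contains $\cK$ as a closed real subspace \cite{DG13}. In it,
$W$ extends strongly continuously to $\cK$, and the shift by the bounded
functional $s_\omega$ is implemented by a Weyl operator of the Fock space. So
$\omega$ is normal on $\cM_\sigma$ exactly when its centered version is. By the
theorem quoted above, this is equivalent to (b).

Finally, $P$ commutes with $\Omega$. Thus $\sigma$ is the product of a pure Fock
state over $P\cK$ and a state over $(I-P)\cK$. The latter is faithful, because
$I\pm T$ is injective there \cite{DG13}. A normal state of $\cM_\sigma$ is
therefore supported under $\Pi_\sigma$ exactly when it is a product with the same
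first factor. For $\omega$, this is (c).
\end{proof}

\section{Computations with quantum Gaussian states}
\label{sec:comp}

\subsection{Powers and sandwiches for finitely many modes}

Let $\tau_{V,m}$ be the $n$-mode Gaussian state with covariance matrix $V$ and
mean $m$. If $\nu_1,\ldots,\nu_n\geq1$ are the symplectic eigenvalues of $V$,
set
\begin{equation}
\Lambda_a(V)=\prod_{j=1}^n\frac{2^a}{(\nu_j+1)^a-(\nu_j-1)^a}.
\end{equation}
The next rules are known. We include a proof to make clear that they hold
without faithfulness.

\begin{proposition}[{[\onlinecite{PL08,SLW18,LDW18}]}]\label{prop:finite}
For $a>0$, we have $\tau_{V,m}^a=\Lambda_a(V)\,\tau_{V^{(a)},m}$. For covariance
matrices $A$ and $B$, with $R=R(B)$ and $G=(A+B)^{-1}$, we have
\begin{equation}
\tau_{B,0}^{1/2}\,\tau_{A,m}\,\tau_{B,0}^{1/2}
=\frac{e^{-m^TGm}}{\sqrt{\det([A+B]/2)}}\;\tau_{B-RGR,\;RGm}.
\label{eq:finite-sandwich}
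\end{equation}
\end{proposition}

\begin{proof}
Williamson's theorem reduces the first claim to a thermal mode, where it is a
geometric series. It also reduces the identity
\begin{equation}
\Tr\{\tau_{B,0}^{1/2}W(f)\tau_{B,0}^{1/2}W(g)\}
=\exp\big[-\tfrac14f^TBf-\tfrac14g^TBg-\tfrac12f^TRg\big]
\end{equation}
to the characteristic function of a two-mode squeezed vacuum. By Parseval's
identity for Weyl operators, the trace of $W(f)$ against the left-hand side of
\eqref{eq:finite-sandwich} is
\begin{equation}
\int\frac{d^{2n}g}{(2\pi)^n}
\exp\big[-im^Tg-\tfrac14g^T(A+B)g-\tfrac12f^TRg-\tfrac14f^TBf\big].
\end{equation}
Evaluating this Gaussian integral gives \eqref{eq:finite-sandwich}.
\end{proof}

\subsection{Sandwiches for any number of modes}

In general, there is no conditional expectation onto $\cM_E$ that preserves the
states. One does appear in an ultraproduct, by an argument of the kind used by
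Kirchberg \cite{Ki93}, and this gives the convergence that we need.

\begin{lemma}\label{lem:limit}
Fix $u,r>0$, and let
$\Theta(\omega,\sigma)=(\sigma^{u/2}\omega^r\sigma^{u/2})^{1/(u+r)}$, regarded as
a positive normal functional. For every normal state $\omega$ of $\cM$,
\begin{equation}
\lim_E\big\Vert\Theta(\omega_E,\sigma_E)-\Theta(\omega,\sigma)_E\big\Vert=0 .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to prove convergence along each ultrafilter $\mathcal U$ containing
the sets $\{E:E\supset E_0\}$. We use two known facts.

The first is Raynaud's theorem \cite{Ra02}, applied to $\cM_E\cong B(\ell^2)$.
The Banach space ultraproduct $\prod_{\mathcal U}(\cM_E)_*$ is the predual of a
von Neumann algebra $\cN$, which contains $\prod_{\mathcal U}\cM_E$ with its
natural bimodule action. For $0<s<\infty$, one has
$L^s(\cN)=\prod_{\mathcal U}L^s(\cM_E)$, and products and powers of positive
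elements are computed componentwise.

The second concerns a faithful normal conditional expectation $\mathbb E$ of a
von Neumann algebra onto a subalgebra \cite{JX03}. The $L^s$ spaces of the
subalgebra embed in those of the algebra, compatibly with products and powers.
For $s=1$, the embedding is $\varphi\mapsto\varphi\circ\mathbb E$.

Define $J:\cM_*\to\cN_*$ by $J\varphi=(\varphi_E)_{\mathcal U}$. Its adjoint
$\Phi:\cN\to\cM$ is normal, positive, and unital. An element
$a\in\bigcup_E\cM_E$ defines an eventually constant family $\hat a\in\cN$, and
\begin{equation}
J(a\varphi b)=\hat a\,J(\varphi)\,\hat b,\qquad
\Phi(\hat a\,x\,\hat b)=a\,\Phi(x)\,b .
\label{eq:bimodule}
\end{equation}
Let $e$ be the supremum of the supports of all $J\varphi$ with $\varphi\geq0$.
Then $\Phi(x)=\Phi(exe)$, and $\Phi$ is faithful on $e\cN e$. By
\eqref{eq:bimodule}, $e$ commutes with $\hat a$ for unitary $a$, and hence for
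every $a$.

Let $\cN_0\subset e\cN e$ be the weak$^*$ closure of the algebra of all
$e\hat a$. Equation~\eqref{eq:bimodule} and normality give
$\Phi(yx)=\Phi(y)\Phi(x)$ for $y\in\cN_0$ and $x\in e\cN e$. So $\Phi|_{\cN_0}$
is an injective normal $*$-homomorphism. Its range is weak$^*$ closed and
contains every $\cM_E$, so it is an isomorphism onto $\cM$. If we use it to
identify $\cN_0$ with $\cM$, then $\Phi$ becomes a faithful normal conditional
expectation of $e\cN e$ onto $\cM$, and $J\varphi=\varphi\circ\Phi$. (Cutting
down by the support of $\omega+\sigma$ makes both algebras countably
decomposable.) The second fact and then the first now give
\begin{equation}
J\Theta(\omega,\sigma)=\Theta(J\omega,J\sigma)
=\big(\Theta(\omega_E,\sigma_E)\big)_{\mathcal U},
\end{equation}
which is the claim.
\end{proof}

\begin{proposition}\label{prop:forward}
Let $\omega\ll\sigma$ be Gaussian, let $u,r>0$, and set
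$G=(V_\omega^{(r)}+B_u)^{-1}$. Then
\begin{equation}
\sigma^{u/2}\omega^r\sigma^{u/2}=N\tau^{u+r},
\label{eq:forward}
\end{equation}
where $0<N\leq1$ and $\tau\ll\sigma$ is the Gaussian state with
\begin{equation}
V_\tau^{(u+r)}=B_u-R_uGR_u,\qquad s_\tau=R_uGs_\omega .
\label{eq:forward-data}
\end{equation}
Moreover, $N=N^\circ e^{-\langle s_\omega,Gs_\omega\rangle}$, where $N^\circ$ is
the constant obtained from the centered version of~$\omega$.
\end{proposition}

\begin{proof}
The left-hand side of \eqref{eq:forward} is nonzero because $\omega\ll\sigma$.
It therefore defines a number $N>0$ and a normal state $\tau\ll\sigma$, and
$N\leq1$ by H\"older's inequality. For the pair $(\omega_E,\sigma_E)$, the
remaining claims follow from Proposition~\ref{prop:finite}. By
Lemma~\ref{lem:limit}, the resulting constants tend to $N$ and $N^\circ$, and
the resulting characteristic functions tend to that of $\tau$. It remains to
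take the limit in the finite-mode formulas.

Let $P_E$ be the orthogonal projection of $\cK$ onto $E$. Replace $\Omega$,
$V_\omega$, and $s_\omega$ by
\begin{equation}
P_E\Omega P_E,\qquad P_EV_\omega P_E+I-P_E,\qquad P_Es_\omega ,
\end{equation}
and keep $V_\sigma=I$. Every operator in \eqref{eq:forward-data} then becomes
block diagonal with respect to $E\oplus E^\perp$, and its first block is the
corresponding matrix for $(\omega_E,\sigma_E)$. The new data converge strongly
to the old. The new covariance operators are bounded above and below uniformly
in $E$, so $V_\omega^{(r)}\geq\varepsilon B_u$ with $\varepsilon>0$ independent
of $E$. Since $R_uB_u^{-1}R_u\leq B_u$, we also have, uniformly in $E$,
\begin{equation}
\frac{\varepsilon}{1+\varepsilon}B_u\leq B_u-R_uGR_u\leq B_u .
\end{equation}
Strong convergence of uniformly bounded nets is preserved by products and by
continuous functions of self-adjoint operators. By the uniform lower bounds,
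this covers all the inverses and square roots that occur. Hence $G$,
$R_uGs_\omega$, and $(B_u-R_uGR_u)^{(1/(u+r))}$ are the strong limits of their
approximations, which proves the proposition.
\end{proof}

\subsection{Undoing a sandwich}

\begin{proposition}\label{prop:gaussian}
Let $\omega\ll\sigma$ be any normal state. If \eqref{eq:forward} holds for some
$u,r,N>0$ and some Gaussian state $\tau$, then $\omega$ is Gaussian.
\end{proposition}

\begin{proof}
All three states live on $\cM_\sigma$. The matrix
\begin{equation}
O=\frac13\begin{bmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{bmatrix}
\end{equation}
is orthogonal, and each of its columns sums to one. Therefore
\begin{equation}
\gamma:\ \bigotimes_{i=1}^3W(f_i)\mapsto
\bigotimes_{i=1}^3W\Big(\sum_jO_{ij}f_j\Big)
\end{equation}
preserves the Weyl relations and fixes both $\sigma^{\otimes3}$ and
$\tau^{\otimes3}$. Because it fixes $\sigma^{\otimes3}$, it extends to an
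automorphism of $\cM_\sigma^{\bar\otimes3}$.

Products and powers of Haagerup densities are compatible with tensor products
(Lemmas~5 and~11 of Ref.~\onlinecite{KU24}). Hence
\begin{equation}
(\sigma^{\otimes3})^{u/2}(\omega^{\otimes3})^r(\sigma^{\otimes3})^{u/2}
=N^3(\tau^{\otimes3})^{u+r}.
\end{equation}
Applying $\gamma$, we see that $\omega^{\otimes3}\circ\gamma$ satisfies the same
equation. It is also supported under $\Pi_\sigma^{\otimes3}$. The uniqueness in
\eqref{eq:def} then gives $\omega^{\otimes3}\circ\gamma=\omega^{\otimes3}$.

Fix $f\in K$, and let $X_1,X_2,X_3$ be independent random variables with
characteristic function $\chi(t)=\omega(W(tf))$. Evaluating the invariance on
$W(af)\otimes W(bf)\otimes I$ gives
\begin{equation}
\chi(a)\chi(b)=\prod_{i=1}^3\chi(O_{i1}a+O_{i2}b).
\end{equation}
So $\sum_iO_{i1}X_i$ and $\sum_iO_{i2}X_i$ are independent. The
Darmois--Skitovich theorem \cite{KLR73} states that if two linear forms in
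independent variables are independent and all their coefficients are nonzero,
then the variables are normal, possibly degenerate. Thus
$\chi(t)=\exp[its(f)-t^2v(f)/4]$ for some real numbers $s(f)$ and $v(f)$.

Let $\xi$ be the GNS vector of $\omega$. Second moments are finite, so
$\xi_f=-i\frac{d}{dt}W(tf)\xi|_{t=0}$ exists. The Weyl relations show that
$\xi_f$ is real linear in $f$. It follows that $s(f)=\langle\xi,\xi_f\rangle$ is
linear and that $v(f)=2\Vert\xi_f-s(f)\xi\Vert^2$ is a quadratic form.
\end{proof}

The next lemma inverts the first relation in \eqref{eq:forward-data}.

\begin{lemma}\label{lem:invert}
Let $C$ be a covariance operator, let $u>0$, and set $\Delta=B_u-C$. If
$\Delta\geq0$, then $\Delta\leq R_u^2B_u^{-1}$. If $\Delta\geq cR_u^2$ for some
$c>0$, then there is a unique bounded operator $G$ such that
\begin{equation}
\Delta=R_uGR_u,\qquad GP=PG=P/2 .
\label{eq:G}
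\end{equation}
It is positive and boundedly invertible, and $A=G^{-1}-B_u$ is a covariance
operator with $AP=P$.
\end{lemma}

\begin{proof}
We drop the index $u$. Since $C\pm T\geq0$, we have $\Delta\leq B\pm T$. Split a
vector as $v=v_++v_-$, with $v_\pm=\frac12(I\pm B^{-1}T)v$. If $\Delta\geq0$,
then
\begin{equation}
\langle v,\Delta v\rangle
\leq2\langle v_+,(B-T)v_+\rangle+2\langle v_-,(B+T)v_-\rangle
=\langle v,R^2B^{-1}v\rangle .
\end{equation}
If moreover $\Delta\geq cR^2$, the form $Rv\mapsto\langle v,\Delta v\rangle$ is
well defined and bounded above and below on $\ran R$. This range is dense in
$\ran(I-P)$, which gives the existence, uniqueness, and invertibility of $G$.
The operators $G$ and $A$ are real, and $AP=2P-P=P$.

On $\ran P$, we have $A+T=I+T\geq0$. On $\ran(I-P)$, write
$R=(B+T)^{1/2}(B-T)^{1/2}$, where $(B+T)^{1/2}$ has dense range. The inequality
$RGR\leq B+T$ then gives $(B-T)^{1/2}G(B-T)^{1/2}\leq I$. This is equivalent to
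$B-T\leq G^{-1}$, that is, to $A+T\geq0$. By complex conjugation, $A-T\geq0$ as
well.

Suppose that $A$ is not bounded below. Then there are unit vectors $v_k$ with
$\langle v_k,Av_k\rangle\to0$. Positivity of $A\pm T$ gives $Av_k\to0$ and
$Tv_k\to0$. Consequently, each of $Bv_k$, $Rv_k$, and $G^{-1}v_k$ differs from
$v_k/u$ by a vector tending to zero. Hence $Cv_k=Bv_k-RGRv_k\to0$, which
contradicts the invertibility of $C$.
\end{proof}

\subsection{The normalization constant}

For a covariance operator $V$, define
\begin{equation}
\cD(V)=\frac14\int_{-1}^1\Tr\{Z_t-\ln(I+Z_t)\}\,dt,\qquad
Z_t=(I+tT)^{-1/2}(V-I)(I+tT)^{-1/2}.
\label{eq:calD}
\end{equation}
The operator inside the trace is positive, so $\cD(V)\in[0,\infty]$ is always
defined.

\begin{proposition}\label{prop:norm}
Let $\omega\ll\sigma$ be a centered Gaussian state, and let $r>0$. For $v\geq0$,
define a number $N_v$ and a state $\omega_v$ by
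$\sigma^{v/2}\omega^r\sigma^{v/2}=N_v\,\omega_v^{v+r}$. Then, for every $u>0$,
\begin{equation}
-\ln N_u=\int_0^uD(\omega_v\Vert\sigma)\,dv=\int_0^u\cD(V_{\omega_v})\,dv,
\end{equation}
where $D$ is Araki's relative entropy.
\end{proposition}

The first equality is a case of the escort representation of Kibe and Roy
\cite{KR26}, and the second evaluates a Gaussian relative entropy. We use the
proposition only as a tool, and we prove it in Appendix~\ref{app:norm} to keep
the paper self-contained.

\section{$\alpha$-$z$ R\'enyi relative entropy}
\label{sec:az}

Recall that $p=\alpha/z$ and $q=(\alpha-1)/z$. When $V_\rho$ is a covariance
operator on $\cK$, set
\begin{equation}
\Delta_u=V_\sigma^{(u)}-V_\rho^{(p)},\qquad 0<u\leq q .
\end{equation}
When in addition $\Delta_u\geq cR_u^2$ for some $c>0$, let $G_u$ be the operator
that \eqref{eq:G} assigns to $\Delta_u$, and set
\begin{equation}
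\Gamma_u=\big(G_u^{-1}-B_u\big)^{(1/(p-u))}.
\label{eq:Gamma}
\end{equation}
By Lemma~\ref{lem:invert}, $\Gamma_u$ is a covariance operator. If $\sigma$ has
no pure modes, then $G_u$ is simply the closure of $R_u^{-1}\Delta_uR_u^{-1}$.

\begin{theorem}\label{thm:main}
Let $\alpha>1$ and $z>0$, and let $\rho$ and $\sigma$ be Gaussian states over a
symplectic space of any dimension. Then $D_{\alpha,z}(\rho\Vert\sigma)<\infty$
if and only if the following three conditions hold:
\begin{enumerate}
\item[(i)] $V_\rho$ is a covariance operator on $\cK$, and
$V_\sigma^{(q)}-V_\rho^{(p)}\geq cR_q^2$ for some $c>0$;
\item[(ii)] $\delta s=R_qy$ for some $y\in(I-P)\cK$;
\item[(iii)] $\Gamma_q+R(\Gamma_q)-V_\sigma-R(V_\sigma)$ is Hilbert--Schmidt.
\end{enumerate}
In that case, $\Gamma_u$ is defined for all $0<u\leq q$, and
\begin{equation}
D_{\alpha,z}(\rho\Vert\sigma)
=\frac1q\left[\langle y,G_q^{-1}y\rangle+\int_0^q\cD(\Gamma_u)\,du\right],
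\label{eq:main}
\end{equation}
where $\cD$ is given by \eqref{eq:calD}.
\end{theorem}

\begin{proof}
Let $r=1/z=p-q$. Normalizing $x^z$ in \eqref{eq:def}, we see that the entropy is
finite exactly when
\begin{equation}
\sigma^{q/2}\omega^r\sigma^{q/2}=N\rho^p
\label{eq:key}
\end{equation}
for some normal state $\omega\ll\sigma$ and some $N>0$. In that case
$Q_{\alpha,z}=N^{-z}$, so that
\begin{equation}
D_{\alpha,z}(\rho\Vert\sigma)=-\frac1q\ln N .
\label{eq:DN}
\end{equation}

Suppose first that \eqref{eq:key} holds. The state $\omega$ is Gaussian by
Proposition~\ref{prop:gaussian}, so it satisfies (a)--(c) of
Lemma~\ref{lem:support}. Set $G=(V_\omega^{(r)}+B_q)^{-1}$. By
Proposition~\ref{prop:forward}, $V_\rho$ is a covariance operator and
\begin{equation}
\Delta_q=R_qGR_q,\qquad\delta s=R_qGs_\omega .
\end{equation}
Since $G$ is bounded below, (i) holds. Condition (c) gives $V_\omega^{(r)}P=P$
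and hence $GP=PG=P/2$. So (ii) holds with $y=Gs_\omega$, and $G=G_q$. It follows
that $\Gamma_q=V_\omega$, and then (iii) is condition (b).

Conversely, suppose that (i)--(iii) hold. Let $\omega$ be the Gaussian state
with $V_\omega=\Gamma_q$ and $s_\omega=G_q^{-1}y$. It satisfies (a) and (c) by
Lemma~\ref{lem:invert}, and it satisfies (b) by (iii). Thus $\omega\ll\sigma$.
Since $V_\omega^{(r)}+B_q=G_q^{-1}$, the state $\tau$ of
Proposition~\ref{prop:forward} with $u=q$ has $V_\tau^{(p)}=V_\rho^{(p)}$ and
$s_\tau=\delta s$. Hence $\tau=\rho$, which proves \eqref{eq:key}.

It remains to compute $N$. Proposition~\ref{prop:forward} gives
\begin{equation}
-\ln N=\langle y,G_q^{-1}y\rangle-\ln N^\circ .
\label{eq:mean-part}
\end{equation}
Apply Proposition~\ref{prop:norm} to the centered version of $\omega$. Then
$N_q=N^\circ$, and $\omega_q$ is the centered version of $\rho$. For
$0<u\leq q$, the definition of the states $\omega_v$ shows that
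\begin{equation}
\sigma^{u/2}\,\omega_{q-u}^{\,p-u}\,\sigma^{u/2}=(N_q/N_{q-u})\,\omega_q^{\,p}.
\end{equation}
The first part of the proof, with $(u,p-u)$ in place of $(q,r)$, now shows that
$\Gamma_u$ is defined and equals $V_{\omega_{q-u}}$. Therefore
$-\ln N^\circ=\int_0^q\cD(\Gamma_u)\,du$. Together with \eqref{eq:DN} and
\eqref{eq:mean-part}, this gives \eqref{eq:main}.
\end{proof}

\begin{remark}
Condition (iii) cannot be dropped, even for faithful density operators on a
common Fock space. Let $\rho$ and $\sigma$ be products of thermal modes
$j=1,2,\ldots$ with Boltzmann ratios $\lambda_j=e^{-j}/\sqrt{j+1}$ and
$\mu_j=e^{-2j}$, and take $\alpha=2$ and $z=1$. Since
$\lambda_j^2/\mu_j=1/(j+1)$, the operator $G_1^{-1}-B_1$ equals $1+2/j$ on mode
$j$. So (i) and (ii) hold, but (iii) fails. Accordingly, $Q_{2,1}$ contains the
divergent factor $\prod_j(1+1/j)$.
\end{remark}

\section{Petz, sandwiched, and $\alpha$-$z$ entropies for finitely many modes}
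\label{sec:finite}

In this section and the next, covariances are the usual $2n\times2n$ matrices.

\begin{theorem}\label{thm:finite}
Let $\alpha>1$ and $z>0$, and let $\rho$ and $\sigma$ be $n$-mode Gaussian
states. Let $k$ be the number of symplectic eigenvalues of $V_\sigma$ that
exceed one, and set $\Delta=V_\sigma^{(q)}-V_\rho^{(p)}$. Then
$D_{\alpha,z}(\rho\Vert\sigma)<\infty$ if and only if
\begin{equation}
\Delta\geq0,\qquad\operatorname{rank}\Delta=2k,\qquad\delta s\in\ran\Delta .
\label{eq:rank}
\end{equation}
Under \eqref{eq:rank}, the $n-k$ pure modes of $\sigma$ form a common tensor
factor of the two states and can be discarded. For faithful $\sigma$, condition
\eqref{eq:rank} reads $\Delta>0$, and when it holds,
\begin{equation}
Q_{\alpha,z}(\rho\Vert\sigma)=\Lambda_z(A)\left[
\frac{\Lambda_p(V_\rho)}{\Lambda_q(V_\sigma)}\sqrt{\det([A+B]/2)}\,
\exp\{\delta s^T\Delta^{-1}\delta s\}\right]^z,
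\label{eq:closed}
\end{equation}
where
\begin{equation}
B=V_\sigma^{(q)},\qquad R=R(B),\qquad A=R\Delta^{-1}R-B .
\end{equation}
\end{theorem}

\begin{proof}
In finite dimensions, condition (iii) of Theorem~\ref{thm:main} is automatic. If
$\Delta\geq0$, then $\ker R_q\subset\ker\Delta$ by Lemma~\ref{lem:invert}, and
$R_q$ has rank $2k$. So (i) is equivalent to the first two conditions in
\eqref{eq:rank}. They imply that $\ran\Delta=\ran R_q$, and (ii) is then
equivalent to the third. Under \eqref{eq:rank}, both $\Delta$ and $\delta s$
vanish on the pure modes of $\sigma$, which gives the common factor.

For faithful $\sigma$, the matrix $R$ is invertible, and $A$ is a covariance
matrix by Lemma~\ref{lem:invert}. Proposition~\ref{prop:finite} with
$m=R\Delta^{-1}\delta s$ shows that \eqref{eq:def} is solved by
\begin{equation}
x=\frac{\Lambda_p(V_\rho)}{\Lambda_q(V_\sigma)}\sqrt{\det([A+B]/2)}\,
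\exp\{\delta s^T\Delta^{-1}\delta s\}\;\tau_{A,m}.
\label{eq:x}
\end{equation}
Since $\Tr\{\tau_{A,m}^z\}=\Lambda_z(A)$, we obtain \eqref{eq:closed}.
\end{proof}

For $z=1$ and $z=\alpha$, the inequality $\Delta>0$ is the first and the second
condition in \eqref{eq:SLW}, respectively. Both are therefore necessary and
sufficient whenever $\sigma$ is faithful.

\section{Max-relative entropy}
\label{sec:max}

The max-relative entropy is
$D_{\max}(\rho\Vert\sigma)\equiv\inf\{\lambda:\rho\leq e^\lambda\sigma\}$.
Below, a superscript $+$ denotes the Moore--Penrose inverse, and
$|M|=\sqrt{M^\dagger M}$.

\begin{theorem}\label{thm:max}
Let $\rho$ and $\sigma$ be $n$-mode Gaussian states, and set
$\Delta=V_\sigma-V_\rho$. When $\Delta\geq0$, define real matrices $X$ and $Y$
by
\begin{equation}
X+iY=I-\Delta^{1/2}(V_\sigma+i\Omega)^+\Delta^{1/2}.
\label{eq:XY}
\end{equation}
Then $D_{\max}(\rho\Vert\sigma)<\infty$ if and only if $\Delta\geq0$,
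$\delta s\in\ran\Delta$, and $X>0$. In that case,
\begin{equation}
D_{\max}(\rho\Vert\sigma)=\delta s^T\Delta^+\delta s-\frac12\ln\det X
-\frac12\ln\det\big(I+|X^{-1/2}YX^{-1/2}|\big).
\label{eq:max}
\end{equation}
If $\rho$ is faithful, then $X>0$ follows from $\Delta\geq0$.
\end{theorem}

\begin{proof}
If $\rho\leq e^\lambda\sigma$, the same inequality holds for the laws of each
quadrature, and this forces $\Delta\geq0$ (compare Proposition~25 of
Ref.~\onlinecite{SLW18}). So assume that $\Delta\geq0$. We have
$\Delta\leq V_\sigma\pm i\Omega$, and hence $0\leq X+iY\leq I$. If $\rho$ is
faithful, then $\Delta<V_\sigma+i\Omega$, which gives $X+iY>0$ and so $X>0$.

We next reduce to faithful $\sigma$. Because
$\ran\Delta\subset\ran(V_\sigma+i\Omega)$, every generalized inverse gives the
same result in \eqref{eq:XY}. For symplectic $S$, we have
$S\Delta^{1/2}=(S\Delta S^T)^{1/2}O$ with $O$ real orthogonal. A common Gaussian
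unitary thus only conjugates $X$ and $Y$ by $O$, and we can put $V_\sigma$ in
Williamson form. The inequalities $0\leq\Delta\leq V_\sigma\pm i\Omega$ show
that $\Delta$ vanishes on the vacuum modes of $\sigma$, so $\rho$ has a coherent
state as a factor there. If $\delta s$ has a nonzero component on those modes,
then $D_{\max}=\infty$ and $\delta s\notin\ran\Delta$. Otherwise they contribute
to neither side of \eqref{eq:max}, and we discard them.

Now let $\sigma$ be faithful, and suppose that $\Delta>0$. Set $B=V_\sigma$,
$R=R(B)$, $L=R\Delta^{-1/2}$, and $A=LL^T-B$. Definition \eqref{eq:calculus}
gives $R(B+i\Omega)^{-1}R=B-i\Omega$, so that
\begin{equation}
A+i\Omega=L(X+iY)L^T\geq0,\qquad A=LXL^T,\qquad\Omega=LYL^T .
\end{equation}
Thus $A$ is a covariance matrix and $X>0$. Let $\nu_j$ be the symplectic
eigenvalues of $A$. The singular values of $X^{-1/2}YX^{-1/2}$ are the numbers
$1/\nu_j$, each taken twice, and $\det(A+B)=\prod_j\nu_j^2/\det X$. By
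Proposition~\ref{prop:finite}, we have $\rho=\sigma^{1/2}x\sigma^{1/2}$, where
$x$ is given by \eqref{eq:x} with $p=q=1$. The largest eigenvalue of
$\tau_{A,m}$ is $\prod_j2/(\nu_j+1)$. Therefore
\begin{equation}
e^{D_{\max}(\rho\Vert\sigma)}=\Vert x\Vert_\infty
=\frac{\exp\{\delta s^T\Delta^{-1}\delta s\}}
{\sqrt{\det X}\,\prod_j(1+1/\nu_j)},
\end{equation}
which is \eqref{eq:max}.

For singular $\Delta\geq0$, let $\sigma_a=\sigma^a/\Tr\{\sigma^a\}$ with
$0<a<1$. Since $\sigma\leq\sigma^a$, we have
$D_{\max}(\rho\Vert\sigma_a)\leq D_{\max}(\rho\Vert\sigma)+\ln\Tr\{\sigma^a\}$.
Together with lower semicontinuity, this gives
\begin{equation}
D_{\max}(\rho\Vert\sigma)=\lim_{a\uparrow1}D_{\max}(\rho\Vert\sigma_a).
\end{equation}
The matrices $\Delta_a=V_\sigma^{(a)}-V_\rho$ satisfy $\Delta_a>\Delta$, so
\eqref{eq:max} holds for $(\rho,\sigma_a)$. As $a\uparrow1$, we have
$\Delta_a\to\Delta$, $X_a\to X$, and $Y_a\to Y$. The first term of the formula
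is $\sup_f[2\delta s^Tf-f^T\Delta_af]\geq0$. It tends to
$\delta s^T\Delta^+\delta s$ if $\delta s\in\ran\Delta$, and to $+\infty$
otherwise. The second term is nonnegative, and it tends to $+\infty$ exactly
when $X$ is singular. The third stays in $[-n\ln2,0]$, and it converges to its
stated value when $X>0$. This proves both the criterion and the formula.
\end{proof}

For example, take one mode with equal means, $V_\rho=\nu I$, and
$V_\sigma=\operatorname{diag}(\nu+c,\nu)$, where $c>0$. Then $Y=0$ and
\begin{equation}
D_{\max}(\rho\Vert\sigma)=\frac12\ln\Big(1+\frac{c\nu}{\nu^2-1}\Big).
\end{equation}
For $\nu>1$ this is finite, although $V_\sigma>V_\rho$ fails. For $\nu=1$ it is
infinite, although $V_\sigma\geq V_\rho$ and $\sigma$ is faithful.

\section{Applications}
\label{sec:apps}

\subsection{Quantum state discrimination and hypothesis testing}

Suppose that $\rho^{\otimes m}$ is tested against $\sigma^{\otimes m}$, with the
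type-II error probability required to decay at rate $\beta$. Hiai and Mosonyi
\cite{HM23} determined the strong converse exponent for normal states of an
injective von Neumann algebra. If $D_{\alpha,\alpha}(\rho\Vert\sigma)<\infty$
for some $\alpha>1$, it equals
$\sup_{\alpha>1}\frac{\alpha-1}{\alpha}[\beta-D_{\alpha,\alpha}(\rho\Vert\sigma)]$.
The algebra $\cM$ is injective, since it is generated by an increasing net of
type~I factors.

Set $p=1$, and let $\mathcal I$ be the set of $q\in(0,1)$ for which (i)--(iii)
of Theorem~\ref{thm:main} hold. If $\mathcal I$ is nonempty, then the strong
converse exponent for Gaussian states of any number of modes is
\begin{equation}
\sup_{q\in\mathcal I}\left\{q\beta-\langle y,G_q^{-1}y\rangle
-\int_0^q\cD(\Gamma_u)\,du\right\},
\end{equation}
where $y$ depends on $q$ through (ii).

\subsection{Coherent excitations of free fields}

Let $V_\rho=V_\sigma$, which is the situation of the coherent states studied in
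Refs.~\onlinecite{FS25,KR26}. The addition formula for $\coth$ gives
$B_u-B_p=R_u(B_u+B_{p-u})^{-1}R_u$. Hence $G_u^{-1}=B_u+B_{p-u}$ and
$\Gamma_u=I$. Conditions (i) and (iii) are then automatic, and the integral in
\eqref{eq:main} vanishes. For $\alpha>1$, the entropy is thus finite exactly
when $\delta s\in\ran R_q$. In that case, with $\theta=\operatorname{artanh}|T|$
on $(I-P)\cK$, it is given by the quadratic form
\begin{equation}
D_{\alpha,z}(\rho\Vert\sigma)=\frac1q\left\langle\delta s,\,
\frac{\sinh(p\theta)\sinh(q\theta)}{\tanh(\theta)\sinh(\theta/z)}\,
\delta s\right\rangle .
\end{equation}

\section{Conclusion}
\label{sec:concl}

For every $\alpha>1$ and $z>0$, we have determined when the $\alpha$-$z$ R\'enyi
relative entropy of two bosonic Gaussian states is finite, and we have expressed
its value through their means and covariances. For finitely many modes, we have
also determined the max-relative entropy. This settles the three finiteness
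questions of Ref.~\onlinecite{SLW18}.

Two problems remain for infinitely many modes. Our formula \eqref{eq:main} is an
integral, and we do not know whether it can always be written as a single
regularized determinant. Also, Theorem~\ref{thm:main} gives the max-relative
entropy only as the limit \cite{J18} of $D_{\alpha,\alpha}$ as
$\alpha\to\infty$. A direct criterion like that of Theorem~\ref{thm:max} would
be of interest.

\appendix

\section{Proof of Proposition~\ref{prop:norm}}
\label{app:norm}

We use three standard properties of the relative entropy \cite{OP93}. It is
monotone under channels, it is jointly lower semicontinuous, and
$D(\tau\Vert\sigma)=\sup_ED(\tau_E\Vert\sigma_E)$.

\begin{lemma}\label{lem:relent}
If $\tau\ll\sigma$ is a centered Gaussian state, then
$D(\tau\Vert\sigma)=\cD(V_\tau)$.
\end{lemma}

\begin{proof}
Consider first faithful states of finitely many modes, with
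$\sigma\propto\exp[-\frac12\hat x^TH\hat x]$. Williamson's theorem gives the
entropy $S$ and the matrix $H$ in the form
\begin{equation}
S(\tau)=\frac14\int_{-1}^1\ln\det(V_\tau+ti\Omega)\,dt+n\ln\frac e2,\qquad
H=\int_{-1}^1(V_\sigma+ti\Omega)^{-1}dt .
\end{equation}
Substituting these into
$D(\tau\Vert\sigma)=S(\sigma)-S(\tau)+\frac14\Tr\{H(V_\tau-V_\sigma)\}$ proves
the claim.

The trace in \eqref{eq:calD} is the classical relative entropy of the complex
normal laws with covariances $V_\tau+ti\Omega$ and $V_\sigma+ti\Omega$. For
states that are not faithful, add $\varepsilon I$ to both covariance matrices.
By monotonicity and lower semicontinuity, the quantum and classical relative
entropies increase to their values at $\varepsilon=0$ as
$\varepsilon\downarrow0$. Monotone convergence then proves the claim on every
$E$.

For fixed $|t|<1$, the integrand belonging to $E$ increases with $E$, since
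restriction amounts to taking a marginal. It equals $\Tr\{\eta(F_EZ_tF_E)\}$,
where $\eta(x)=x-\ln(1+x)$ and $F_E$ projects onto the complex span of
$(I+tT)^{1/2}E$. This is at most $\Tr\{\eta(Z_t)\}$, because $\eta$ is convex
and nonnegative with $\eta(0)=0$. It converges to $\Tr\{\eta(Z_t)\}$, because
$F_E\to I$ strongly and the trace is lower semicontinuous. The integrands are
continuous in $t$, so monotone convergence applies to the net, and the claim
follows.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\tau\ll\sigma$ be Gaussian, let $a,h>0$, and define a number $N$ and a
state $\tau'$ by $\sigma^{h/2}\tau^a\sigma^{h/2}=N(\tau')^{a+h}$. Then
\begin{equation}
hD(\tau'\Vert\sigma)\leq-\ln N\leq hD(\tau\Vert\sigma).
\label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
Consider first finitely many modes, and work on the support of $\sigma$. For the
moment, allow any real $h>-a$ for which $\sigma^{h/2}\tau^{a/2}$ is everywhere
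defined and compact. Let $\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues
of $M=|\sigma^{h/2}\tau^{a/2}|^2$. Write $\tau=\sum_it_i|i\rangle\langle i|$
with $t_1\geq t_2\geq\cdots>0$, and set $\ell_i=\langle i|\ln\sigma|i\rangle$.
The series $\sum_it_i\ln t_i$ and $\sum_it_i\ell_i$ converge, because the states
are Gaussian. For every $k$ not exceeding the rank of $\tau$,
\begin{equation}
\prod_{i\leq k}\lambda_i\geq\det\big[\langle i|M|j\rangle\big]_{i,j\leq k}
=\det\big[\langle i|\sigma^h|j\rangle\big]_{i,j\leq k}\prod_{i\leq k}t_i^a
\geq\prod_{i\leq k}t_i^ae^{h\ell_i}.
\end{equation}
The first inequality is the min-max principle. The last is Jensen's inequality,
applied in an eigenbasis of the $k\times k$ matrix.

The numbers $d_i=\ln\lambda_i-a\ln t_i-h\ell_i$ thus have nonnegative partial
sums, and summation by parts gives $\sum_{i\leq k}t_id_i\geq0$. With
$s=1/(a+h)$, we have
\begin{equation}
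\lambda_i^s=t_i\exp[sd_i+sh(\ell_i-\ln t_i)].
\end{equation}
Applying Jensen's inequality to the first $k$ terms and letting $k$ increase, we
obtain
\begin{equation}
\Vert M\Vert_{1/(a+h)}\geq e^{-hD(\tau\Vert\sigma)}.
\label{eq:jensen}
\end{equation}
For the triple $(\tau,a,h)$ in the lemma, the left-hand side is $N$. For the
triple $(\tau',a+h,-h)$, it is $1/N$. Indeed, the polar decomposition gives
$\sigma^{-h/2}(\tau')^{(a+h)/2}=N^{-1/2}\tau^{a/2}U$, where $U$ is a partial
isometry with $UU^\dagger=\Pi_\tau$. These two cases of \eqref{eq:jensen} prove
\eqref{eq:step}.

In general, apply this result to $(\tau_E,\sigma_E)$, obtaining a number
$N_{(E)}$ and a state $\tau'_{(E)}$. By Lemma~\ref{lem:limit}, $N_{(E)}\to N$,
and $\tau'_{(E)}\to\tau'$ in norm on each fixed $\cM_{E_0}$. Monotonicity gives
the upper bound in \eqref{eq:step}. Monotonicity and lower semicontinuity give
$hD(\tau'_{E_0}\Vert\sigma_{E_0})\leq-\ln N$, and the supremum over $E_0$ gives
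the lower bound.
\end{proof}

\bigskip

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
By Proposition~\ref{prop:forward}, the states $\omega_v$ are centered and
Gaussian, with $\omega_v\ll\sigma$. The second equality is therefore
Lemma~\ref{lem:relent}. Lemma~\ref{lem:step} with $\tau=\omega_v$ and $a=v+r$
gives
\begin{equation}
hD(\omega_{v+h}\Vert\sigma)\leq\ln N_v-\ln N_{v+h}\leq hD(\omega_v\Vert\sigma).
\end{equation}
So $D(\omega_v\Vert\sigma)$ is nonincreasing in $v$ and finite for $v>0$. Taking
Riemann sums, we find that
$\ln N_\varepsilon-\ln N_u=\int_\varepsilon^uD(\omega_v\Vert\sigma)\,dv$ for
$0<\varepsilon<u$.

It remains to show that $N_\varepsilon\to1$ as $\varepsilon\downarrow0$. Let
$\varphi$ be a normal state with $\varphi\leq c\sigma$, and let
$\varepsilon\leq1$. Operator monotonicity gives
$\varphi^\varepsilon\leq c^\varepsilon\sigma^\varepsilon$, so that
\begin{equation}
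\Vert\sigma^{\varepsilon/2}\varphi^r\sigma^{\varepsilon/2}\Vert_{1/(\varepsilon+r)}
=\Vert\varphi^{r/2}\sigma^\varepsilon\varphi^{r/2}\Vert_{1/(\varepsilon+r)}
\geq c^{-\varepsilon}.
\end{equation}
With $\kappa=1/(1+r)$, subadditivity and H\"older's inequality now give
\begin{equation}
1\geq N_\varepsilon^\kappa\geq c^{-\varepsilon\kappa}
-\Vert\omega^r-\varphi^r\Vert_{1/r}^\kappa .
\end{equation}
States dominated by multiples of $\sigma$ are norm dense among the normal states
supported under $\Pi_\sigma$. Also, $\varphi\mapsto\varphi^r$ is continuous from
$L^1_+$ to $L^{1/r}$ \cite{Ra02}. Letting first $\varepsilon\downarrow0$ and
then $\varphi\to\omega$ completes the proof.
\end{proof}

\end{document}
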